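# Covariance intersection under feedback: the sharp order of the tracking error of the distributed Kalman filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed Kalman filtering (DKF) relies on covariance intersection because the reported covariance bounds the true one. We show that this guarantee can fail by an unbounded factor when the regressors are generated by feedback, and we find the order of the loss. The model is a linear regression with known Gaussian noises and a random-walk parameter of dimension at least two. The network is fixed, balanced and strongly connected, with self-loops and at least two sensors. Suppose the regressors are cooperatively exciting at a small level $\alpha$ along every path, and depend on the outputs with delay $\ell$. Then the worst-case asymptotic mean-square error of the DKF algorithm has order $\alpha^{-1/2}+(\ell\alpha)^{-1}$, although its reported covariance and the centralized error are $O(\alpha^{-1/2})$. For a fixed finite delay, no choice of constant weights or assumed measurement variances removes the term $\alpha^{-1}$. Without uniform excitation, a bounded feedback can drive every estimate to infinity at linear speed. We also find the critical moment order of the covariance for $L_p$-stability, and the number of rounds with which consensus on measurements recovers the centralized order.

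**Index Terms:** Distributed Kalman filtering, covariance intersection, stochastic feedback, consistency, cooperative excitation.

## I. Introduction

A sensor network without a fusion center has to combine estimates whose errors are correlated in an unknown way. Covariance intersection [2] is a standard rule for doing so. Its appeal is *consistency*: the reported matrix bounds the error covariance. To prove mean-square stability, it then suffices to bound a Riccati-type recursion.

Much work follows this route. For example, [3] used covariance intersection in a diffusion filter, and [4] obtained stability with one exchange per sample under collective observability. Convergence of the coupled Riccati equations was proved in [5], and stability for time-varying systems was revisited in [6]. A different family of filters averages the measurement information over several rounds [7], and [8] showed that its steady-state gap to the centralized filter decays exponentially in the number of rounds. In these analyses the observation matrices do not depend on the noises.

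In identification and adaptive control, however, the regressors are functions of past outputs. Guo [9], [10] developed a stability theory for the single Kalman filter (KF) that permits this dependence. Xie, Gan and Liu [1] extended it to the DKF algorithm, with feedback systems as a principal motivation. They proved $L_p$-stability under a cooperative information condition, with a constant that depends on the regressors in an unspecified way. The recent work [11] treats a compressed distributed LMS algorithm in the same spirit. The centralized KF remains the exact conditional mean under feedback [12]. To our knowledge, it has not been determined whether the DKF algorithm keeps its consistency, or how its closed-loop accuracy compares with the optimum.

Some related effects are classical. In open loop, a KF with overstated noise covariances remains consistent [13]. In closed loop, an incorrect noise model biases prediction-error identification [14], and the LMS algorithm can drift when excitation is poor and disturbances are present [15]. For constant parameters, adaptive regressors cost a logarithmic factor in the least-squares bounds of [16]. Our mechanism is related to that of [14]. Here, however, every sensor has the correct model, and the mismatch is created by the fusion rule.

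In this paper we study the algorithm and observation model of [1], with Gaussian noises of known variances. The lower bounds require parameter dimension $m\ge2$ and a fixed, balanced, strongly connected network of $n\ge2$ sensors with self-loops. Their constants may depend on the network. The contributions are as follows.

1) If the reported covariances are bounded by $M$ and the feedback delay is $\ell$, the mean-square error is at most $m(M+M^2/\ell)$. Under pathwise cooperative excitation at a small level $\alpha$, the worst-case error has exactly the order $\alpha^{-1/2}+(\ell\alpha)^{-1}$, against $\alpha^{-1/2}$ for the centralized KF.

2) Without uniform excitation, a bounded feedback at one sensor can make all estimates diverge linearly in time, almost surely. The algorithm is then far worse than ignoring the data.

3) In closed loop, bounded covariance moments of any order above $p$ imply $L_p$-stability, and no order below $p$ does. In open loop the order $p/2$ suffices. In particular, a bounded mean covariance does not imply a bounded mean-square error.

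4) For consensus on measurements with relative weight error $\eta\le1/2$, the worst-case closed-loop error has order $\alpha^{-1/2}+\eta^2\alpha^{-1}$. Unless averaging terminates in finitely many rounds, the centralized order therefore needs $\Theta(\log(1/\alpha))$ rounds.

Section II describes the model and the algorithm, and Section III gives the error equation, definitions and assumptions. Section IV states the results, and Section V completes their proofs. Section VI works out an example, and Section VII concludes.

**Basic notations:** The Euclidean norm and its induced matrix norm are $\|\cdot\|$, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$ for a random vector $X$. Symmetric matrices are ordered in the positive semidefinite sense. The standard basis vectors are $e_j$, the all-ones vector is $\mathbf 1$, and $\circ$ is the entrywise product. Vector and matrix entries are written $x^{(1)}$ and $X^{12}$. Positive constants $c,C$ may change between lines, and $A\asymp B$ means $cB\le A\le CB$.

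## II. Problem Formulation

### A. Graph Theory

The network has sensors $1,\dots,n$ and a nonnegative adjacency matrix $\mathcal A=\{a_{ij}\}$. Sensor $i$ receives from sensor $j$ when $a_{ji}>0$. We take the graph to be *balanced*, meaning that all row and column sums of $\mathcal A$ equal one. The entries of $\mathcal A^t$ are $a_{ij}^{(t)}$, and $J=\mathbf 1\mathbf 1^\top/n$.

### B. Observation Model

For $k\ge0$, sensor $i$ observes

$$y_{k,i}=\varphi_{k,i}^\top\theta_k+v_{k,i},\qquad \theta_{k+1}=\theta_k+\delta_{k+1}\in\mathbb R^m. \tag{1}$$

The variables $\theta_0\sim N(0,P_0)$, $\delta_k\sim N(0,I)$ and $v_{k,i}\sim N(0,1)$ are independent, and $P_0>0$ is diagonal. General constant positive definite noise covariances reduce to this form by a change of coordinates and a rescaling of the outputs.

Let $U$ be a random seed independent of these variables. Put $\mathcal Y_k=\sigma\{U,y_{t,j}:t\le k,\ 1\le j\le n\}$, with $\mathcal Y_k=\sigma\{U\}$ for $k<0$. Each $\varphi_{k,i}$ is $\mathcal Y_{k-1}$-measurable.

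Let $(\hat\theta^c_k,P^c_k)$ be the centralized KF, which uses all outputs before time $k$. By [12], the conditional law of $\theta_k$ given $\mathcal Y_{k-1}$ is $N(\hat\theta_k^c,P_k^c)$ for any such regressors. Hence every $\mathcal Y_{k-1}$-measurable estimate $\hat\theta$ satisfies

$$\mathbb E\|\theta_k-\hat\theta\|^2=\mathbb E\operatorname{Tr}P_k^c+\mathbb E\|\hat\theta-\hat\theta_k^c\|^2. \tag{2}$$

### C. Distributed KF Algorithm

We allow sensor $i$ to use any constant $1/w_i>0$ as its assumed measurement variance. The *nominal* algorithm has $w_i=1$. The choice $w_i=n$ imitates the scaling used in information-weighted consensus [17].

**Algorithm 1** ([1]). Start from $\hat\theta_{0,i}=0$ and $P_{0,i}=P_0$.

*Adapt:*

$$\begin{aligned}\bar\theta_{k+1,i}&=\hat\theta_{k,i}+\frac{P_{k,i}\varphi_{k,i}\,(y_{k,i}-\varphi_{k,i}^\top\hat\theta_{k,i})}{w_i^{-1}+\varphi_{k,i}^\top P_{k,i}\varphi_{k,i}},\\ \bar P_{k+1,i}&=(P_{k,i}^{-1}+w_i\varphi_{k,i}\varphi_{k,i}^\top)^{-1}+I.\end{aligned} \tag{3}$$

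*Combine:*

$$P_{k+1,i}^{-1}=\sum_j a_{ji}\bar P_{k+1,j}^{-1},\qquad \hat\theta_{k+1,i}=P_{k+1,i}\sum_j a_{ji}\bar P_{k+1,j}^{-1}\bar\theta_{k+1,j}. \tag{4}$$

## III. Some Preliminaries

### A. Error Equation for the Distributed KF Algorithm

Let $\psi(X)=I-(I+X)^{-1}$. This map is increasing on positive semidefinite matrices. Define

$$\tilde\theta_{k,i}=\theta_k-\hat\theta_{k,i},\qquad \Omega_{k,i}=P_{k,i}^{-1},\qquad \xi_{k,i}=\Omega_{k,i}\tilde\theta_{k,i},$$

$$R_{k,i}=\Omega_{k,i}+w_i\varphi_{k,i}\varphi_{k,i}^\top,\qquad G_{k,i}=\psi(R_{k,i})=\bar P_{k+1,i}^{-1}.$$

By (3), $\theta_{k+1}-\bar\theta_{k+1,j}=R_{k,j}^{-1}(\xi_{k,j}-w_j\varphi_{k,j}v_{k,j})+\delta_{k+1}$. Since $GR^{-1}=I-G$, we obtain

$$\Omega_{k+1,i}=\sum_j a_{ji}G_{k,j},\qquad \xi_{k+1,i}=\sum_j a_{ji}\zeta_{k,j}, \tag{5}$$

$$\zeta_{k,j}=(I-G_{k,j})(\xi_{k,j}-w_j\varphi_{k,j}v_{k,j})+G_{k,j}\delta_{k+1}. \tag{6}$$

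In particular, $\|P_{k,i}\|\le\|P_0\|+k$. As in [1], we use the Lyapunov function $V_{k,i}=\tilde\theta_{k,i}^\top\Omega_{k,i}\tilde\theta_{k,i}$. Lemma A.1 gives

$$V_{k+1,i}\le\sum_j a_{ji}\|G_{k,j}^{-1/2}\zeta_{k,j}\|^2. \tag{7}$$

Also, with the indices $(k,j)$ omitted,

$$(I-G)G^{-1}(I-G)=R^{-1}(I+R)^{-1}\le(1+\|P\|^{-1})^{-1}P. \tag{8}$$

### B. Some Definitions

For convenience, extend the independent noises to all integer times. Let $\mathcal F_k$ be generated by $U$, $\theta_0$ and the pairs $(\delta_t,v_{t-1,\cdot})$ with $t\le k$. Thus $\mathcal Y_{k-1}\subset\mathcal F_k$.

**Definition 3.1.** The regressors have *feedback delay* $\ell\in\{1,2,\dots,\infty\}$ if every $\varphi_{k,i}$ is $\mathcal Y_{k-\ell}$-measurable. The case $\ell=\infty$, in which they depend only on $U$, is called *open loop*.

**Definition 3.2.** The algorithm is *$L_p$-stable* if $\sup_{k,i}\|\tilde\theta_{k,i}\|_p<\infty$.

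### C. Assumptions

**Assumption 3.1 (Network Topology).** The graph is balanced and strongly connected, and $a_{ii}>0$ for all $i$.

Consequently $\|\mathcal A-J\|<1$, and all entries of $\mathcal A^t$ are positive for $t\ge n$.

**Assumption 3.2 (Cooperative Excitation at Level $\alpha$).** For a fixed integer $h\ge m$ and some $\alpha\in(0,1]$, almost surely,

$$\sum_{i=1}^n\sum_{t=k}^{k+h-1}\frac{\varphi_{t,i}\varphi_{t,i}^\top}{1+\|\varphi_{t,i}\|^2}\ge\alpha I,\qquad k\ge0. \tag{9}$$

**Remark 3.1.** Condition (9) implies the cooperative information condition of [1]. Our lower bounds under (9) therefore concern systems covered by that paper.

Define the worst-case error

$$\mathcal E_i(\alpha,\ell)=\sup\ \limsup_{k\to\infty}\mathbb E\|\tilde\theta_{k,i}\|^2,$$

where the supremum is over all regressors with delay $\ell$ that satisfy (9). Let $\mathcal E^c(\alpha,\ell)$ be the same quantity for the centralized KF.

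## IV. The Main Results

We first bound the loss of consistency. This bound needs neither excitation nor connectivity.

**Theorem 4.1.** Let the feedback delay be $\ell$, and let $\bar w=\max\{1,w_1,\dots,w_n\}$. Suppose a constant $M$ satisfies $\|P_{t,j}\|\le M$ almost surely for all $t\le k$ and all $j$. Then

$$\mathbb EV_{k,i}\le\bar wm\Big(1+\frac M\ell\Big),\qquad \mathbb E\|\tilde\theta_{k,i}\|^2\le\bar wm\Big(M+\frac{M^2}\ell\Big). \tag{10}$$

**Lemma 4.1.** Let Assumption 3.1 hold, and let $1\ge\epsilon_0\ge\epsilon_1\ge\dots>0$. Suppose the left side of (9) is at least $c_0\epsilon_k^2I$ for every $k$, where $c_0>0$. Then $\|P_{k,i}\|$ and $\|P_k^c\|$ are at most $C/\epsilon_k$ for all $k,i$. The constant depends only on $\mathcal A,P_0,h,c_0$ and a lower bound for the $w_j$.

Both results are proved in Section V. To show that (10) is sharp, we construct a feedback law for $m=2$ and any $n\ge1$.

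Fix $\bar\gamma\ge1$ and a small $\beta>0$. Choose $\gamma\in(0,\bar\gamma]$, a unit vector $\sigma\in\mathbb R^n$, a finitely supported sequence $(g_u)_{u\ge1}$, and positive numbers $\epsilon_k$ such that

$$\sum_u g_u^2=1,\quad \Big(\sum_u|g_u|\Big)^2\le\frac{\bar\gamma}{\gamma},\quad \epsilon_0\le\beta\gamma,\quad 0\le\frac1{\epsilon_{k+1}}-\frac1{\epsilon_k}\le\beta. \tag{11}$$

The regressors are

$$\varphi_{k,i}=\sigma_i\varphi_k,\qquad \varphi_k=\begin{pmatrix}\epsilon_ks_k\\ \gamma\end{pmatrix},\qquad s_k=2(-1)^k+\tanh\Big(\sum_u g_u\nu_{k-u}\Big). \tag{12}$$

Here $\nu_k$ is the normalized innovation of the pooled output $y_k=\sum_i\sigma_iy_{k,i}$:

$$\nu_k=\frac{y_k-\varphi_k^\top\hat\theta_k^c}{(1+\varphi_k^\top P_k^c\varphi_k)^{1/2}}.$$

For $k<0$, the $\nu_k$ are independent standard normal variables taken from the seed.

One may read $\theta^{(1)}$ as the gain of a weak input and $\theta^{(2)}$ as a drifting load. The input is a dither plus a saturated feedback of innovations. When $\sigma=e_1$, sensor 1 computes it from its own outputs.

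Put $f=(w_j\sigma_j^2)_{j=1}^n$. With $\psi$ applied entrywise, define

$$\omega=\mathcal A^\top\psi(\omega+\gamma^2f),\quad d_j=\frac1{1+\omega_j+\gamma^2f_j},\quad D=\operatorname{diag}\{d_j\},\quad T=\mathcal A^\top D. \tag{13}$$

We show below that the nonnegative solution $\omega$ exists and is unique, and that $\|T\|<1$. Let $d\in(0,1)$ solve $(1-d)^2=\gamma^2d$. Let $\kappa=\mathbb E[\nu\tanh\nu]>0$ for $\nu\sim N(0,1)$, and set

$$\Gamma=\frac{\kappa\gamma}{n}\sum_{u\ge1}g_u\sum_{t\ge0}(T^tf)^\top DT^{t+u}\big(\omega-(1-d)f\big). \tag{14}$$

In the next lemma and its proof, $X_k=O(b_k)$ means that $\limsup_k\|X_k\|_p/b_k\le C_p$ for every $p\ge2$. The constants $\beta,c,C,C_p$ depend only on $\mathcal A,P_0,\bar\gamma$ and on upper and lower bounds for the $w_j$, with $C_p$ also depending on $p$. They are uniform in $\gamma,\sigma,g$ and $(\epsilon_k)$.

**Lemma 4.2.** Let Assumption 3.1 hold. For sufficiently small $\beta$, the regressors (11)–(12) have the following properties.

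(a) The left side of (9), with $h=2$, is at least $c\epsilon_k^2I$. The norms of $P_{k,i}$ and $P_k^c$ are at most $C/\epsilon_k$, and their $(1,1)$ entries are at least $c/\epsilon_k$ for large $k$. This part holds for any $\mathcal Y_{k-1}$-measurable $s_k$ with $1\le(-1)^ks_k\le3$.

(b) There are random variables $B_{k,i}\in[c,C]$ such that

$$\tilde\theta^{(1)}_{k,i}=-\frac{\Gamma B_{k,i}}{\epsilon_k}+O(\epsilon_k^{-1/2}),\qquad \tilde\theta^{(2)}_{k,i}=O(\gamma^{-1/2}). \tag{15}$$

When $\Gamma\neq0$ and $\epsilon_k$ is small, the error thus has a systematic part of the order of the reported *variance*. The following lemma shows that $\Gamma\ne0$ can always be arranged on a network.

**Lemma 4.3.** Let Assumption 3.1 hold.

(a) Suppose $\sum_jf_j\ne n$. Take $\gamma=1/N$, and let $g_u=N^{-1/2}$ for $N\le u<2N$ and $g_u=0$ otherwise. Then $\sqrt N\,\Gamma$ has a nonzero limit as $N\to\infty$.

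(b) Suppose $n\ge2$, $\sigma=e_1$ and $\gamma^2>2/a_{22}$, with arbitrary $w_j>0$. If $g$ is a unit mass at a sufficiently large lag, then $\Gamma>0$.

(c) Suppose $n=1$, $\gamma=1$, $g_1=1$ and $w_1\in[1/2,3/2]$. Then $|\Gamma|\ge c|w_1-1|$.

Lemmas 4.2 and 4.3 are proved in Section V. They lead to the main result.

**Theorem 4.2.** Let $m,n\ge2$ and let Assumption 3.1 hold.

(a) Suppose $w_j\ne n$ for some $j$, as in the nominal algorithm. There is $\alpha_0>0$ such that, for all $\alpha\le\alpha_0$, all $\ell\in\{1,2,\dots,\infty\}$ and every sensor $i$,

$$\mathcal E^c(\alpha,\ell)\asymp\frac1{\sqrt\alpha},\qquad \mathcal E_i(\alpha,\ell)\asymp\frac1{\sqrt\alpha}+\frac1{\ell\alpha}. \tag{16}$$

The constants and $\alpha_0$ depend only on $\mathcal A,w,m,h,P_0$.

(b) For arbitrary $w_j>0$ and each fixed $\ell<\infty$, we have $\mathcal E_i(\alpha,\ell)\asymp1/\alpha$ as $\alpha\to0$. Here the constants may also depend on $\ell$.

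The lower bounds hold for bounded regressors in which one sensor uses its own past outputs and all other regressors are deterministic.

*Proof.* The upper bounds follow from (2), Theorem 4.1, and Lemma 4.1 with $\epsilon_k=\sqrt\alpha$.

For the lower bounds, use (12) with $\sigma=e_1$ and $\epsilon_k\equiv\epsilon$ in the first two coordinates. If $m>2$, let the regressor of sensor 2 cycle through $e_3,\dots,e_m$. All covariance matrices are then block diagonal, and Lemma 4.2 describes the first two coordinates. Condition (9) holds with $\epsilon=C_0\sqrt\alpha$, where $C_0$ depends only on $\bar\gamma$.

First take $\gamma=1$ and $s_k=2(-1)^k$, which is open loop. Lemma 4.2(a) and (2) give

$$\mathcal E_i(\alpha,\ell)\ge\mathcal E^c(\alpha,\ell)\ge c\alpha^{-1/2}. \tag{17}$$

For (a) with finite $\ell$, relabel the sensors so that $w_1\neq n$. Choose $N_0$ such that $|\Gamma|\ge cN^{-1/2}$ in Lemma 4.3(a) for all $N\ge N_0$. Put $N=\max\{\ell,N_0\}$ and $\bar\gamma=1$. The resulting feedback has delay $\ell$. If $\epsilon\le\beta/N$, then (15) gives

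$$\liminf_k\|\tilde\theta_{k,i}\|_2\ge\frac{c}{\sqrt N\,\epsilon}-\frac C{\sqrt\epsilon}.$$

Hence $(\ell\alpha)^{-1}\le C(\mathcal E_i+\alpha^{-1/2})$. If instead $\epsilon>\beta/N$, then $N=\ell$ provided $\alpha_0$ is small, and $(\ell\alpha)^{-1}\le C\alpha^{-1/2}$. In both cases (17) completes the proof of (16).

For (b), fix $\gamma=\bar\gamma$ and a lag at least $\ell$ as in Lemma 4.3(b). Then $\Gamma>0$ does not depend on $\alpha$, and (15) gives the result. ∎

**Remark 4.1.** In (b), $\mathbb EV_{k,i}$ eventually exceeds $c\alpha^{-1/2}$. No fixed inflation of the reported covariance therefore restores consistency. By (a), delaying the feedback restores the centralized order for the nominal algorithm only when $\ell$ is at least of order $\alpha^{-1/2}$.

**Remark 4.2.** By [12], the $\nu_k$ in (12) are independent standard normal variables. Replace them by an independent copy drawn from the seed. The regressor process keeps the same law, and so do all covariance matrices. Yet in (b) the error falls from order $\alpha^{-1}$ to order $\alpha^{-1/2}$. Thus the law of the regressors does not determine even the order of the error. In this example the regressors are independent over time.

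We next drop the uniform excitation. Theorem 4.1 always gives $\mathbb E\|\tilde\theta_{k,i}\|^2\le Ck^2$ for $k\ge1$, while the constant estimate $0$ has mean-square error $\operatorname{Tr}P_0+mk$. The quadratic rate does occur.

**Theorem 4.3.** Let $m,n\ge2$, let Assumption 3.1 hold, and fix any $w_j>0$ and $\ell<\infty$. There are bounded regressors with delay $\ell$ such that, almost surely, every sensor satisfies

$$c\le\liminf_k\frac{\|\tilde\theta_{k,i}\|}k\le\limsup_k\frac{\|\tilde\theta_{k,i}\|}k\le C.$$

For the same regressors, the centralized KF and every nominal noncooperative KF have mean-square error at most $\operatorname{Tr}P_0+mk$.

*Proof.* Take $\sigma,\gamma,g$ from Lemma 4.3(b), with lag at least $\ell$, and put $1/\epsilon_k=(\beta\gamma)^{-1}+\beta k$. Leave coordinates $3,\dots,m$ unobserved. Apart from the term containing $\Gamma$ in (15), every component of the error has $L_4$ norm at most $C\sqrt k$ for large $k$. After division by $k$, these terms tend to zero almost surely by the Borel–Cantelli lemma. This proves the first claim.

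The noncooperative KF of sensor 1 equals the centralized KF, and the other noncooperative estimates stay at $0$. The second claim follows from (2). ∎

The quadratic loss also changes what a stability proof must establish about the covariance.

**Theorem 4.4.** Let $p\ge1$.

(a) If $\sup_{k,i}\mathbb E\|P_{k,i}\|^{p'}<\infty$ for some $p'>p$, the algorithm is $L_p$-stable under any feedback. In open loop, $p'=p/2$ suffices.

(b) Let $m,n\ge2$, let Assumption 3.1 hold, and fix any $w_j>0$ and $\ell<\infty$. There are bounded regressors with delay $\ell$ such that $\sup_{k,i}\mathbb E\|P_{k,i}\|^{p'}<\infty$ for every $0<p'<p$, while $\mathbb E\|\tilde\theta_{k,i}\|^p\to\infty$ for every $i$.

Finally, we ask how many consensus rounds repair the loss. Consider consensus on measurements [7], [8]. At each time the network applies $L$ rounds of averaging with $\mathcal A$ to the pairs $(\varphi_{k,j}\varphi_{k,j}^\top,\varphi_{k,j}y_{k,j})$. Sensor $i$ multiplies the result by $n$ and uses it in a KF. Writing $w_j'=na_{ji}^{(L)}$ and starting from $(\hat\theta_0',\Omega_0')=(0,P_0^{-1})$, its recursion is

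$$\begin{aligned}R_k'&=\Omega_k'+\sum_jw_j'\varphi_{k,j}\varphi_{k,j}^\top,\qquad \Omega_{k+1}'=\psi(R_k'),\\ R_k'\hat\theta_{k+1}'&=\Omega_k'\hat\theta_k'+\sum_jw_j'\varphi_{k,j}y_{k,j}.\end{aligned} \tag{18}$$

Let $\mathcal E_i^L$ denote its worst-case error, and put $\eta=\max_j|w_j'-1|$.

**Theorem 4.5.** Let $m,n\ge2$, let Assumption 3.1 hold, and suppose $\eta\le1/2$. For all sufficiently small $\alpha$, uniformly in $L$,

$$\mathcal E_i^L(\alpha,\infty)\asymp\frac1{\sqrt\alpha},\qquad \mathcal E_i^L(\alpha,1)\asymp\frac1{\sqrt\alpha}+\frac{\eta^2}\alpha.$$

Moreover, under (9) and any feedback, the mean-square error of (18) exceeds the centralized one by at most $C\eta^2/\alpha$ at every time.

**Remark 4.3.** Suppose the spectral radius $\varrho$ of $\mathcal A-J$ is positive. Then $(\max_i\eta)^{1/L}\to\varrho$ as $L\to\infty$. Within the range $\eta\le1/2$, the centralized order is attained at all sensors exactly when $\max_i\eta\le C\alpha^{1/4}$. This takes

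$$L=(1+o(1))\frac{\log(1/\alpha)}{4\log(1/\varrho)}$$

rounds, whereas a fixed number suffices in open loop.

## V. Proofs of the Main Results

### A. Proof of Theorem 4.1

We start with the usual consistency argument. Suppose the regressors are fixed and $\operatorname{Cov}(\xi_{t,j})\le\bar w\Omega_{t,j}$ for all $j$. By (6),

$$\operatorname{Cov}(\zeta_{t,j})\le\bar w(I-G)R(I-G)+G^2\le\bar wG.$$

Convexity of the variance and (5) give $\operatorname{Cov}(\xi_{t+1,i})\le\bar w\Omega_{t+1,i}$. For $k\le\ell$ we apply this conditionally on $U$, and obtain $\mathbb EV_{k,i}\le\bar wm$.

For $k>\ell$, put $s=k-\ell$ and condition on $\mathcal F_s$. The regressors at times $s,\dots,k-1$ are then fixed. Split the solution of (5)–(6) into the free response to $\xi_{s,\cdot}$ and the response to the later noises. The second part has conditional mean zero. By the preceding argument, its conditional covariance is at most $\bar w\Omega_{k,i}$. Applying (7) and (8) to the first part yields

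$$\max_i\mathbb EV_{k,i}\le(1+1/M)^{-\ell}\max_j\mathbb EV_{k-\ell,j}+\bar wm.$$

Since $(1+1/M)^{-\ell}(1+M/\ell)\le M/\ell$, induction proves the first inequality in (10). The second follows from $\|\tilde\theta_{k,i}\|^2\le MV_{k,i}$. ∎

### B. Proof of Lemma 4.1

For $0\le\mu\le1$ and $0\le Y\le2I$, diagonalizing $Y$ gives

$$\psi(\mu I+Y)\ge\psi(\mu)I+Y/8.$$

Suppose $\Omega_{k,j}\ge\mu I$ for all $j$. Put $Y_{t,j}=\min\{1,w_j\}\varphi_{t,j}\varphi_{t,j}^\top/(1+\|\varphi_{t,j}\|^2)$, and define

$$X_{k,i}=0,\qquad X_{t+1,i}=\frac18\sum_ja_{ji}(X_{t,j}+Y_{t,j}).$$

Both $X_{t,j}$ and $Y_{t,j}$ lie between $0$ and $I$. Induction gives

$$\Omega_{k+t,i}\ge\frac\mu{1+t\mu}I+X_{k+t,i}.$$

Take $t=h+n$. Positivity of $\mathcal A^n,\dots,\mathcal A^{h+n}$ and the excitation imply $X_{k+t,i}\ge c_1\epsilon_k^2I$. Choose $\mu=c_2\epsilon_k$, with $c_2\le1$ and $(h+n)c_2^2\le c_1$. Then

$$\Omega_{k+h+n,i}\ge\big(\mu-(h+n)\mu^2+c_1\epsilon_k^2\big)I\ge c_2\epsilon_{k+h+n}I.$$

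Requiring also $c_2\le(\|P_0\|+h+n)^{-1}$ starts the induction. Finally, monotonicity of $\psi$ shows that $P_k^c$ is at most the matrix $P_{k,i}$ of the nominal algorithm. ∎

### C. Proof of Lemma 4.2

Write $\epsilon=\epsilon_k$. A quantity without its sensor index denotes the vector of its $n$ values, so that, for example, $G_k^{12}=(G_{k,j}^{12})_j$. Unless stated otherwise, inequalities hold almost surely for all $k$ beyond a deterministic time. We use $\epsilon\le\beta\gamma$ repeatedly. The constants do not grow when $\beta$ is decreased.

*Step 1: The fixed point.* Brouwer's theorem gives a solution $\omega\in[0,1]^n$ of (13). Put $x=\omega+\gamma^2f$. Summing (13) gives

$$\sum_j\frac{x_j^2}{1+x_j}=\gamma^2\sum_jf_j, \tag{19}$$

so $\max_jx_j\asymp\gamma$. We also have $x_i\ge\omega_i\ge a_{ji}\psi(x_j)$. Strong connectivity therefore yields

$$\omega_i\asymp\gamma,\qquad \|T\|\le\max_jd_j\le1-c\gamma.$$

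The inequality $|\psi(t)-\psi(x_j)|\le d_j|t-x_j|$ for $t\ge0$ proves uniqueness. We record that

$$\omega=T(\omega+\gamma^2f)=\mathcal A^\top(I-D)\mathbf 1. \tag{20}$$

*Step 2: The covariance matrices.* Take $\beta\le1/3$. The matrix $\varphi_k\varphi_k^\top+\varphi_{k+1}\varphi_{k+1}^\top$ has trace at most $4\gamma^2$. Its determinant is at least $\gamma^2\epsilon^2$, because $s_k$ and $s_{k+1}$ have opposite signs and modulus at least one. This proves the excitation claim. Lemma 4.1 then gives $\Omega_{k,i}\ge c\epsilon I$ for all $k$.

Next, $\varphi_k\varphi_k^\top\le2\operatorname{diag}\{9\epsilon^2,\gamma^2\}$. By monotonicity, $\Omega_{k,i}\le\operatorname{diag}\{r_k,r_k'\}$, where $r_0=r_0'=\|P_0^{-1}\|$ and

$$r_{k+1}=\psi(r_k+C\epsilon^2),\qquad r_{k+1}'=\psi(r_k'+C\gamma^2).$$

Use the tangent bound $\psi(r)\le(r+t^2)/(1+t)^2$ with $t=\epsilon$ and $t=\gamma$. Lemma A.3(a) gives $r_k\le C\epsilon$ and $r_k'\le C\gamma$. Thus

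$$c\epsilon I\le\Omega_{k,i},\ R_{k,i},\ G_{k,i}\le C\operatorname{diag}\{\epsilon,\gamma\}. \tag{21}$$

In particular $P_{k,i}^{11}\asymp1/\epsilon$. The centralized KF is Algorithm 1 for a single nominal sensor with regressor $\varphi_k$, output $y_k$ and noise $v_k=\sum_i\sigma_iv_{k,i}$. The same bounds apply to it, which proves part (a).

We need finer bounds on the entries. With $\Delta=\det(I+R)$, direct inversion gives

$$G^{12}=\frac{R^{12}}\Delta,\qquad G^{22}=\psi\Big(R^{22}-\frac{(R^{12})^2}{1+R^{11}}\Big).$$

By (21), $|\Delta-1-R^{22}|\le C\epsilon$ and $|G^{22}-\psi(R^{22})|\le C\epsilon\gamma$. Consequently

$$\max_j|\Omega^{22}_{k+1,j}-\omega_j|\le(1-c\gamma)\max_j|\Omega^{22}_{k,j}-\omega_j|+C\epsilon\gamma.$$

Lemma A.3(a) now gives

$$|\Omega_{k,j}^{22}-\omega_j|+|\Delta_{k,j}^{-1}-d_j|+|1-G_{k,j}^{22}-d_j|\le C\epsilon. \tag{22}$$

The off-diagonal entries satisfy

$$R_{k+1}^{12}=\mathcal A^\top(\Delta_k^{-1}\circ R_k^{12})+\gamma\epsilon_{k+1}s_{k+1}f. \tag{23}$$

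For small $\beta$ we have $\Delta_{k,j}^{-1}\le1-c\gamma$. Another application of Lemma A.3(a) yields

$$|R_{k,j}^{12}|+|G_{k,j}^{12}|+|\Omega_{k,j}^{12}|\le C\epsilon. \tag{24}$$

It follows that $\det\Omega_{k,j}\ge c\epsilon\gamma$. Hence $P_{k,j}^{22}\le C/\gamma$ and $\varphi_k^\top P_{k,j}\varphi_k\le C\gamma$.

*Step 3: The second coordinate.* Apply Lemma A.2 to $G_{k,j}^{-1/2}\zeta_{k,j}$, and use (7), (8) and the bounds above. This gives

$$\max_i\|V_{k+1,i}\|_{p/2}\le(1-c\epsilon)\max_j\|V_{k,j}\|_{p/2}+C_p\gamma.$$

Hence $V_{k,i}=O(\gamma/\epsilon)$. Since $|\xi^{(l)}|^2\le\Omega^{ll}V$, we obtain

$$\xi_k^{(1)}=O(\sqrt\gamma),\qquad \xi_k^{(2)}=O(\gamma/\sqrt\epsilon). \tag{25}$$

Let $\check v_k=(w_j\sigma_jv_{k,j})_j$, and let $z_k$ be the stationary Gaussian solution of

$$z_{k+1}=T(z_k-\gamma\check v_k)+\omega\delta_{k+1}^{(2)}. \tag{26}$$

Step 1 shows that $\|z_k\|_p\le C_p\sqrt\gamma$. Subtract (26) from the second coordinate of (5)–(6). By (20), (22), (24) and (25),

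$$\xi_{k+1}^{(2)}-z_{k+1}=T(\xi_k^{(2)}-z_k)+F_k+Y_k.$$

Here $F_k=O(\gamma\sqrt\epsilon)$ is $\mathcal F_k$-measurable, $Y_k=O(\epsilon)$, and $\mathbb E[Y_k\mid\mathcal F_k]=0$. Lemma A.3(b), with rate $c\gamma$, gives

$$\xi_k^{(2)}=z_k+O(\sqrt\epsilon)=O(\sqrt\gamma). \tag{27}$$

*Step 4: The feedback signal.* Steps 1–3 also apply to the centralized KF. For that filter, $T$ and $\omega$ become $d$ and $1-d$, and (26) becomes

$$z_{k+1}^c=d(z_k^c-\gamma v_k)+(1-d)\delta_{k+1}^{(2)}.$$

In the next display all quantities refer to the centralized filter. Put $\chi=\epsilon s_k-\gamma\Omega^{12}/\Omega^{22}$, so that $|\chi|\le C\epsilon$. Block inversion gives

$$\varphi_k^\top\tilde\theta=\frac{\gamma\xi^{(2)}}{\Omega^{22}}+\chi\tilde\theta^{(1)},\qquad \varphi_k^\top P\varphi_k=\frac{\gamma^2}{\Omega^{22}}+\chi^2P^{11}.$$

The centralized error is conditionally Gaussian, so its first coordinate is $O(\epsilon^{-1/2})$. Using (22), (27) and $\gamma\sqrt d=1-d$, we find

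$$\varphi_k^\top\tilde\theta=z_k^c/\sqrt d+O(\sqrt\epsilon),\qquad 1+\varphi_k^\top P\varphi_k=1/d+O(\epsilon).$$

Therefore

$$\nu_k=\nu_k^0+O(\sqrt\epsilon),\qquad \nu_k^0:=z_k^c+\sqrt d\,v_k.$$

Define $s_k^0$ by (12) with $\nu^0$ in place of $\nu$. The function $\tanh$ is Lipschitz, and $\epsilon_{k-u}/\epsilon_k\to1$ for each fixed $u$. Hence (11) gives $s_k-s_k^0=O(\sqrt{\epsilon/\gamma})$.

Return to the distributed filter, and put

$$q_k=\gamma\sum_{t\ge0}T^tf\,s_{k-t}^0,\qquad W_k=\frac1nq_k^\top Dz_k.$$

We have $\|q_k\|\le C$ and $\epsilon_k-\epsilon_{k+1}\le\epsilon^2$. By (22)–(24),

$$R_{k+1}^{12}-\epsilon_{k+1}q_{k+1}=T(R_k^{12}-\epsilon_kq_k)+O(\epsilon^{3/2}\gamma^{1/2}).$$

Apply Lemma A.3(a) to the $L_p$ norms. It gives $G_k^{12}=\epsilon Dq_k+O(\epsilon^{3/2}\gamma^{-1/2})$. Together with (24), (27) and Hölder's inequality, this proves

$$\frac1n\sum_jG_{k,j}^{12}\xi_{k,j}^{(2)}=\epsilon W_k+O(\epsilon^{3/2}). \tag{28}$$

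*Step 5: The mean and fluctuations of $W_k$.* Since $\mathbb E[v_k\check v_k]=f$, the vector $\mathbb E[z_k^cz_k]$ solves

$$X=dT(X+\gamma^2f)+(1-d)\omega.$$

By (20), the unique solution is $X=\omega$. Hence, for $u\ge1$,

$$\mathbb E[\nu_0^0z_u]=T^u\big(\omega-(1-d)f\big). \tag{29}$$

The same calculation for the centralized filter gives $\mathbb E(z_k^c)^2=1-d$ and $\mathbb E[\nu_0^0z_u^c]=0$. Thus the $\nu_k^0$ are independent standard normal variables.

If $X$ is standard normal and jointly Gaussian with $z_k$, then $\mathbb E[z_k\tanh X]=\kappa\,\mathbb E[z_kX]$. The dither contributes nothing because $\mathbb Ez_k=0$. Equations (14) and (29) therefore give

$$\mathbb EW_k=\Gamma.$$

For the fluctuations we use Wu's coupling [18]. Let $\vartheta_j$ be the supremum over $k$ of the $L_p$ norm of the change in $W_k$ when the pair $(\delta_{k-j},v_{k-j-1,\cdot})$ is replaced by an independent copy. Set $\vartheta_j=0$ for $j<0$.

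For $z_k$ and $\nu_{k-1}^0$, the corresponding coefficients have sums at most $C_p$, because their impulse responses are absolutely summable uniformly in $\gamma$. For $s_k^0$ and $q_k$, the sums are then at most $C_p\sum_u|g_u|\le C_p\gamma^{-1/2}$. Since $\|q_k\|\le C$ and $\|z_k\|_{2p}\le C_p\sqrt\gamma$, Hölder's inequality gives $\sum_j\vartheta_j\le C_p$.

Define

$$H_0=0,\qquad H_{k+1}=(1-\epsilon_k)H_k+\epsilon_k(W_k-\Gamma).$$

Then $H_k=\sum_{t<k}\pi_{k,t}(W_t-\Gamma)$ with deterministic nonnegative weights, and Lemma A.3(a) gives $\sum_t\pi_{k,t}^2\le C\epsilon$. Decompose $H_k$ into martingale differences with respect to the noise pairs. The difference at time $\tau$ has $L_p$ norm at most $\sum_t\pi_{k,t}\vartheta_{t-\tau}$. Lemma A.2 and Young's convolution inequality yield

$$\|H_k\|_p^2\le(p-1)\Big(\sum_t\pi_{k,t}^2\Big)\Big(\sum_j\vartheta_j\Big)^2\le C_p\epsilon. \tag{30}$$

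*Step 6: The first coordinate.* By (5), (6), (21) and (24),

$$\xi_{k+1}^{(1)}=\mathcal A^\top\big[\xi_k^{(1)}-G_k^{11}\circ\xi_k^{(1)}-G_k^{12}\circ\xi_k^{(2)}+Y_k\big],$$

where $Y_k=O(\epsilon)$ and $\mathbb E[Y_k\mid\mathcal F_k]=0$. Each of the last three terms in the bracket is $O(\epsilon)$. Let $S_k$ be the average of the entries of $\xi_k^{(1)}$. Since $\|\mathcal A-J\|<1$, Lemma A.3(a) gives

$$\xi_k^{(1)}=S_k\mathbf 1+O(\epsilon).$$

Let $\Lambda_k$ and $\bar Y_k$ be the averages of the entries of $G_k^{11}$ and $Y_k$. By (21), $c_1\epsilon\le\Lambda_k\le C_1\epsilon$ for $k\ge k_0$, and $\Lambda_k<1$. Averaging the recursion and using (28), we get

$$S_{k+1}=(1-\Lambda_k)S_k-\epsilon W_k+F_k+\bar Y_k,$$

with an $\mathcal F_k$-measurable $F_k=O(\epsilon^{3/2})$.

Put $Z_{k_0}=1/C_1$ and $Z_{k+1}=(1-\Lambda_k)Z_k+\epsilon_k$. By induction, $Z_k\in[1/C_1,1/c_1]$. The variable $X_k=S_k+H_k+\Gamma Z_k$ satisfies

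$$X_{k+1}=(1-\Lambda_k)X_k+(\Lambda_k-\epsilon)H_k+F_k+\bar Y_k.$$

By (30) and Lemma A.3(b), with rate $c_1\epsilon$, we have $X_k=O(\sqrt\epsilon)$. Therefore

$$\xi_{k,i}^{(1)}=-\Gamma Z_k+O(\sqrt\epsilon).$$

Finally, block inversion gives

$$\tilde\theta^{(1)}=P^{11}\Big(\xi^{(1)}-\frac{\Omega^{12}}{\Omega^{22}}\xi^{(2)}\Big),\qquad \tilde\theta^{(2)}=\frac{\xi^{(2)}-\Omega^{12}\tilde\theta^{(1)}}{\Omega^{22}}.$$

By (24) and (27), $\Omega^{12}\xi^{(2)}/\Omega^{22}=O(\epsilon/\sqrt\gamma)=O(\sqrt\epsilon)$. This proves the first relation in (15), with $B_{k,i}=\epsilon_kP_{k,i}^{11}Z_k$. By (25), we also have $\tilde\theta^{(1)}=O(\sqrt\gamma/\epsilon)$, which gives the second. ∎

### D. Proof of Lemma 4.3

(a) Put $b=(\sum_jf_j/n)^{1/2}$, so that $b>0$ and $b\ne1$. Equation (13) gives $\|(I-\mathcal A^\top)x\|\le C\gamma^2$. The entries of $x$ thus agree up to $C\gamma^2$, and (19) gives $|x_j-b\gamma|\le C\gamma^2$. Consequently

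$$\|T-(1-b\gamma)\mathcal A^\top\|\le C\gamma^2,\qquad N\big(\omega-(1-d)f\big)\to b\mathbf 1-f.$$

Telescoping the powers shows that $T^t\to e^{-bs}J$ whenever $t/N\to s>0$. Also $\|T^t\|\le e^{-ct/N}$, $D\to I$ and $Jf=b^2\mathbf 1$. Dominated convergence in (14) gives

$$\sqrt N\,\Gamma\to\kappa b^3(1-b)\int_1^2\!\!\int_0^\infty e^{-b(2s+s')}\,ds\,ds'=\frac\kappa2b(1-b)(e^{-b}-e^{-2b})\neq0.$$

(b) From (20),

$$\omega-(1-d)f=\frac{1-d}d(I-T)^{-1}(T-dI)f. \tag{31}$$

The matrix $T$ is primitive. Let $\rho<1$ be its Perron root, so that $\rho^{-u}T^u$ converges to an entrywise positive matrix $\Pi$ with $\Pi T=\rho\Pi$. Since $f_2=0$ and $\omega_2\le1$,

$$\rho\ge T^{22}=a_{22}d_2\ge a_{22}/2>\gamma^{-2}>d.$$

For the unit mass at lag $u$, equations (14) and (31) give

$$\rho^{-u}\Gamma\to\frac{\kappa\gamma}n\,\frac{(1-d)(\rho-d)}{d(1-\rho)}\sum_{t\ge0}\rho^t(T^tf)^\top D\Pi f>0.$$

(c) Now $T$ is the number in $(0,1)$ satisfying $(1-T)^2/T=w_1$. It stays in a compact subinterval, so $|T-d|\ge c|w_1-1|$. By (14) and (31), $\Gamma$ equals $T-d$ times a positive factor bounded away from zero. ∎

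### E. Proof of Theorem 4.4

(a) In open loop, $\tilde\theta_{k,i}$ is centered Gaussian given $U$. Its covariance is at most $\bar wP_{k,i}$ by Section V-A, which proves the open-loop claim.

In general, put $M_k=\max_i\|P_{k,i}\|$ and $V_k=\max_iV_{k,i}$. For each sensor let $e=R^{-1}(\xi-w\varphi v)$, so that $\zeta=G(e+\delta)$. Two applications of Lemma A.1 give

$$e^\top Re\le V_k+wv^2,\qquad \|G^{-1/2}\zeta\|^2\le e^\top(R^{-1}+I/2)^{-1}e+2\|\delta\|^2.$$

Since $R^{-1}\le M_kI$, inequality (7) implies

$$V_{k+1}\le\Big(1-\frac1{2M_k+1}\Big)V_k+K_k,\qquad K_k=\sum_jw_jv_{k,j}^2+2\|\delta_{k+1}\|^2.$$

Set $K_{-1}=V_0$. For $1\le u\le k$, let $\bar M_u$ be the average of $2M_t+1$ over $k-u\le t<k$. The arithmetic–harmonic mean inequality gives

$$V_k\le K_{k-1}+\sum_{u=1}^ke^{-u/\bar M_u}K_{k-1-u}.$$

Choose $p''\in(p,p')$ and put $a=p'/p''>1$. The bound $e^{-t}\le Ct^{-a}$ yields

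$$\|e^{-u/\bar M_u}\|_{p''}\le Cu^{-a}\|\bar M_u\|_{p'}^a\le Cu^{-a}.$$

All moments of $K_t$ are uniformly bounded, so Hölder's inequality gives $\sup_k\|V_k\|_p<\infty$. The claim follows from $\|\tilde\theta_{k,i}\|\le(M_k+V_k)/2$.

(b) Use the construction of Theorem 4.2(b), but draw $\epsilon$ once from the seed. Let $\epsilon=\beta\gamma2^{-j}$ with probability proportional to $2^{-jp}$, for $j\ge0$. Then $\mathbb E\epsilon^{-p'}<\infty$ for $p'<p$, while $\mathbb E\epsilon^{-p}=\infty$. Lemma 4.1 gives $\|P_{k,i}\|\le C/\epsilon$ for all $k$. Applying (15) conditionally on $\epsilon$, and then Fatou's lemma, we obtain

$$\liminf_k\mathbb E\|\tilde\theta_{k,i}\|^p\ge\mathbb E\big[\max\{c\epsilon^{-1}-C\epsilon^{-1/2},0\}^p\big]=\infty.\qquad ∎$$

### F. Proof of Theorem 4.5

Let $\Omega_k^c=(P_k^c)^{-1}$. We have $\psi(tX)\ge t\psi(X)$ for $0\le t\le1$, and the reverse inequality for $t\ge1$. Induction gives

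$$(1-\eta)\Omega_k^c\le\Omega_k'\le(1+\eta)\Omega_k^c. \tag{32}$$

By Lemma 4.1, $\Omega_k'\ge I/M$ with $M=C\alpha^{-1/2}$. In open loop, the covariance induction of Section V-A bounds the error covariance by $(1+\eta)(\Omega_k')^{-1}$. Together with (2) and (17), this proves the open-loop claim.

Under feedback, put

$$e_k=\hat\theta_k'-\hat\theta_k^c,\qquad u=\hat\theta_{k+1}^c-\hat\theta_k^c,\qquad \varepsilon_j=y_{k,j}-\varphi_{k,j}^\top\hat\theta_{k+1}^c.$$

The centralized normal equation is $\Omega_k^cu=\sum_j\varphi_{k,j}\varepsilon_j$. Hence (18) gives

$$R_k'e_{k+1}=\Omega_k'e_k+Y,\qquad Y=-(\Omega_k'-\Omega_k^c)u+\sum_j(w_j'-1)\varphi_{k,j}\varepsilon_j.$$

Given $\mathcal Y_{k-1}$, both $u$ and the $\varepsilon_j$ are linear in the centralized innovation vector, so $Y$ has conditional mean zero. The quantity $u^\top\Omega_k^cu+\sum_j\varepsilon_j^2$ is the normalized square of that vector, and has conditional mean $n$. Lemma A.1 and (32) give

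$$Y^\top(R_k')^{-1}Y\le\frac{\eta^2}{1-\eta}\Big(u^\top\Omega_k^cu+\sum_j\varepsilon_j^2\Big).$$

Since $\Omega_{k+1}'\le R_k'/(1+1/M)$, we obtain

$$\mathbb E[e_{k+1}^\top\Omega_{k+1}'e_{k+1}]\le\frac{\mathbb E[e_k^\top\Omega_k'e_k]+2n\eta^2}{1+1/M}.$$

Starting from $e_0=0$, this yields $\mathbb E\|e_k\|^2\le2n\eta^2M^2$. The upper bounds now follow from (2).

For the lower bound, place the feedback in the construction of Theorem 4.2 at a sensor $j$ with $|w_j'-1|=\eta$. Take $\gamma=1$ and $g_1=1$. The first two coordinates of (18) then form Algorithm 1 for a single sensor with gain $w_j'$. Lemmas 4.2 and 4.3(c) give

$$\mathcal E_i^L(\alpha,1)^{1/2}\ge c\eta\alpha^{-1/2}-C\alpha^{-1/4},$$

uniformly in $L$. Combining this with $\mathcal E_i^L\ge\mathcal E^c\ge c\alpha^{-1/2}$ completes the proof. ∎

## VI. An Illustrative Example

The loss does not require idle sensors or a sparse graph. Take $m=n=2$, $\mathcal A=J$ and the nominal algorithm. Give both sensors the regressor

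$$\varphi_{k,i}=\frac1{\sqrt2}\Big(\epsilon\,\big(2(-1)^k+\tanh\nu_{k-1}\big),\ 1\Big)^\top.$$

Then $f=\omega=\frac12\mathbf 1$, $D=\frac12I$, $T=\frac12J$ and $d=(3-\sqrt5)/2$. Formula (14) gives

$$\Gamma=\frac{\kappa(3-\sqrt5)}{24}>0.$$

For small $\epsilon$, both sensors therefore overestimate $\theta^{(1)}$ in the long run by an amount of order $1/\epsilon$. They report a standard deviation of order $\epsilon^{-1/2}$.

The reason is visible in $D$ and $d$. For the second coordinate, the distributed filter retains a fraction $1/2$ of its previous estimate, while the optimal fraction is $d\approx0.38$. Its residuals are therefore correlated with past innovations. The input is built from those innovations, so the filter attributes this correlation to the input gain $\theta^{(1)}$.

## VII. Concluding Remarks

For the Gaussian random-walk regression model, we have determined the worst-case order of the error of the DKF algorithm under feedback, in terms of the excitation level and the delay. This error can be of the order of the square of the reported covariance. A bound on the mean of the Riccati recursion, which settles mean-square stability in open loop, is thus insufficient in closed loop.

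Several cases remain open. The lower bounds do not cover scalar parameters, and Theorem 4.4 does not decide the endpoint $p'=p$. For the tuning $w_i\equiv n$, we have the order in $\alpha$ but not the dependence on $\ell$. It would also be useful to know which adaptive control laws excite the bias (15), and how it affects their control cost.

## Appendix: Some Basic Lemmas

**Lemma A.1.** If $R>0$ and $\sum_jB_jB_j^\top\le R$, then $\|R^{-1/2}\sum_jB_ju_j\|^2\le\sum_j\|u_j\|^2$.

*Proof.* The block row $R^{-1/2}(B_1,B_2,\dots)$ has norm at most one. ∎

**Lemma A.2** (see [19]). If $p\ge2$ and random vectors $X,Y\in L_p$ satisfy $\mathbb E[Y\mid X]=0$, then

$$\|X+Y\|_p^2\le\|X\|_p^2+(p-1)\|Y\|_p^2.$$

This is the standard 2-smoothness inequality. The function $t\mapsto\|X+tY\|_p^2$ has derivative zero at the origin, and Hölder's inequality bounds its second derivative by $2(p-1)\|Y\|_p^2$.

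**Lemma A.3.** Let $(\epsilon_k)$ satisfy (11). Let $\lambda_k$ be deterministic with $c\epsilon_k\le\lambda_k\le1$, and suppose $\beta\le c/4$.

(a) Let $b_k=K\epsilon_k^a$ with $K>0$ and $a\le2$. If nonnegative numbers satisfy $x_{k+1}\le(1-\lambda_k)x_k+\lambda_kb_k$ for all large $k$, then $x_k\le3b_k$ for all large $k$.

(b) Let $X_{k+1}=B_kX_k+F_k+Y_k$, where $X_k,B_k,F_k$ are $\mathcal F_k$-measurable and have finite moments of all orders. Suppose that, for large $k$, $\|B_k\|\le1-\lambda_k$ and $\mathbb E[Y_k\mid\mathcal F_k]=0$. If $F_k=O(\lambda_k\sqrt{\epsilon_k})$ and $Y_k=O(\sqrt{\lambda_k\epsilon_k})$, then $X_k=O(\sqrt{\epsilon_k})$.

*Proof.* Condition (11) gives $\sum_k\lambda_k=\infty$ and $b_{k+1}/b_k\ge1-2\beta\epsilon_k\ge1-\lambda_k/2$. Hence

$$\frac{x_{k+1}}{b_{k+1}}-2\le\frac{1-\lambda_k}{1-\lambda_k/2}\Big(\frac{x_k}{b_k}-2\Big),$$

which proves (a). For (b), Lemma A.2 and convexity of the square give

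$$\|X_{k+1}\|_p^2\le(1-\lambda_k)\|X_k\|_p^2+C_p\lambda_k\epsilon_k,$$

and part (a) applies. ∎
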